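# The Price of Blindness in Group Testing with Large Output Alphabets

Claude

*Autonomous unpublished manuscript*

**Abstract**

A group testing decoder is blind if it is not told the law of the test outcomes. Huleihel, Elishco and Médard showed that, in the noiseless and symmetric noise models, a blind decoder that treats each item separately needs only an order-optimal number of Bernoulli tests. We determine how far this extends when a test can return $M$ different values. There are $d=\lfloor p^\theta\rfloor$ defectives among $p$ items, and the unknown outcome laws of negative and positive pools are at total variation distance at least $\varepsilon$, where $\varepsilon\le 1/10$. We find the minimax number of tests, up to constant factors, for separate decoding under Bernoulli testing and for arbitrary adaptive schemes. Blindness costs a bounded factor if and only if $M=O(\log p)$ in the first case, and $M=O(d\log p)$ in the second. The two rates can differ by a factor of $\sqrt d$, but separate decoding attains the better one if a third of the pools are left empty. Under Bernoulli testing, a search over sets of $k$ items interpolates between the two rates. For $\theta<1/2$ we prove a matching low-degree lower bound for the associated detection problem. Finally, for $\theta<1/2$ and balanced Bernoulli testing, we construct channels for which either knowledge of the channel or unlimited computation gives the optimal order of tests. Under the planted clique conjecture, every polynomial-time blind decoder for these channels needs $\Omega(d/\log p)$ times as many.

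## I. INTRODUCTION

In group testing [1], one looks for $d$ defective items among $p$ by testing pools, each of which gives a noisy indication of whether it contains a defective. When the noise law (the channel) is known, the problem is well understood [2], and exact thresholds are available for several random designs [5], [6]. For any fixed informative channel, $O(d\log p)$ tests allow efficient recovery, also when the outcomes are not binary [7]. A particularly simple method is separate decoding [3], which classifies each item using only its own column of the test matrix and the outcomes. In the noiseless model there is low-degree evidence of a computational gap, but the gap is only a constant factor [8].

Huleihel, Elishco and Médard [4] asked whether such guarantees, for efficient or for exhaustive decoders, survive when the channel is unknown. They studied binary outcomes under Bernoulli testing, with decoders based on empirical mutual information. For the noiseless and symmetric noise models with $d=\Theta(p^\theta)$, their blind separate decoder is order-optimal, and it matches its informed counterpart as $\theta\to0$. Their decoders make sense over any known finite alphabet, and a test result may well take many values, such as a reading together with the identity of the instrument that produced it. A larger alphabet does no harm to an informed decoder. This leads to two questions about blind ones:

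- **Statistical price:** How large can the alphabet be before blindness increases the order of the number of tests?
- **Computational price:** When blindness is harmless for an exhaustive decoder, is it also harmless for an efficient one?

We answer the first question for channels with $M$ outputs whose two outcome laws are at total variation distance at least $\varepsilon$, with $\varepsilon\le1/10$. The results are expressed through

$$
n_k\triangleq\max\left\{\frac{d\log p}{\varepsilon^2},\ \frac{d}{\varepsilon^2}\sqrt{\frac{M\log p}{k}},\ \left(\frac{d^2M^2\log p}{k\,\varepsilon^4}\right)^{1/3}\right\},\qquad 1\le k\le d. \tag{1}
$$

The first term is the known-channel rate. The best blind separate decoder under Bernoulli testing needs $\Theta(n_1)$ tests, so the approach of [4] loses order-optimality once $M\gg\log p$, whatever statistic it uses. The best blind scheme of any kind needs $\Theta(n_d)$ tests. Under Bernoulli testing, $O(n_k)$ tests suffice with time $p^k\,\mathrm{poly}(n)$.

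For Bernoulli testing with $\theta<1/2$, we give two negative results on the second question. The whole trade-off $k\mapsto n_k$ is matched by a low-degree lower bound for detection. Moreover, for an explicit family of channels, the planted clique conjecture implies a polynomial gap for recovery. Both gaps are properties of the design, and they vanish if empty pools are allowed.

Technically, the closest work is on closeness testing of discrete distributions. Classifying one item is a closeness test with unequal sample sizes [10], and Diakonikolas et al. [9] found the optimal sample complexity of such tests at error probability $\delta$. The achievability part of our Theorem 1 can also be deduced from [9, Theorem 1.5], and $n_d$ is the rate in [9, Theorem 1.2] with $\log(1/\delta)=d\log p$. Our hard channels use the random signs of [11] and the heavy decoy symbols of [12], [13], and our splitting of frequent outcomes resembles the flattening of [13]. The time–sample trade-off is modelled on the one for sparse PCA [14], and the reduction follows the style of [15]–[17].

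Two difficulties remain beyond these works. The converse must handle adaptivity, the recovery of a whole set, and bounded degree. We obtain all three from one generating function. The achievability results must attain the joint rate without examining all $\binom pd$ sets, even when there are too few tests to learn the channel. We do this by extracting a weak score for the outcomes and reusing it for every item.

Section II fixes notation and Section III describes the model. The results are stated in Section IV and proved in Section V. Section VI concludes.

## II. NOTATION

Logarithms are natural, $[m]=\{1,\dots,m\}$, $L\triangleq\log p$, and $\operatorname{sign}(0)=0$. Total variation distance is denoted by $\mathrm{TV}$. Limits are taken as $p\to\infty$. The symbols $c$ and $C$ denote positive constants that depend at most on $\theta$ and may change from line to line.

We use Bernstein's inequality in the following form. If $\Sigma$ is a sum of independent $[-1,1]$-valued random variables with total variance at most $v$, then

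$$
\mathbb P(|\Sigma-\mathbb E\Sigma|\ge x)\le 2e^{-x^2/(4v)},\qquad 0<x\le v. \tag{2}
$$

If $\mathbb P$ has density $\Lambda$ with respect to $\mathbb Q$, then by Cauchy–Schwarz every event $\mathcal E$ satisfies

$$
\mathbb P(\mathcal E)^2\le \mathbb Q(\mathcal E)\,\mathbb E_{\mathbb Q}\Lambda^2. \tag{3}
$$

## III. PROBLEM FORMULATION

Fix $\theta\in(0,1)$ and let $d=\lfloor p^\theta\rfloor$. The defective set $D$ is a uniformly random $d$-subset of $[p]$. The test matrix $X\in\{0,1\}^{n\times p}$ has $X_{ij}=1$ if pool $i$ contains item $j$. For a set $S$ of items, write $X_{iS}=\max_{j\in S}X_{ij}$, and let $Z_i=X_{iD}$.

A channel is a pair $(P_0,P_1)$ of distributions on an alphabet of size $M$. Given the pool and the past, the outcome $Y_i$ is drawn from $P_{Z_i}$. Define

$$
\mathcal C_{M,\varepsilon}\triangleq\{(P_0,P_1):\mathrm{TV}(P_0,P_1)\ge\varepsilon\}.
$$

The parameters $M\ge2$ and $0<\varepsilon\le1/10$ may depend on $p$ arbitrarily. The model in [4] has $M=2$, but allows the outcome law to depend on the number of defectives in the pool. Our lower bounds hold for any class containing $\mathcal C_{M,\varepsilon}$, including classes with such dependence.

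A blind scheme may be randomized. It knows $p$, $d$ and the class of channels, but not the channel itself. Its error probability $P_e$ is the supremum of $\mathbb P(\hat D\ne D)$ over the class.

*Designs:* Under Bernoulli($q$) testing, the entries of $X$ are i.i.d. Bernoulli($q$). Put $q_k\triangleq1-2^{-k/d}$, so that $k/(2d)\le q_k\le kq_1$ for $1\le k\le d$. The *balanced* design has $q=q_1$, which makes each pool positive with probability $1/2$. This is the choice $\nu_{\rm sym}$ of [4]. An *adaptive* scheme may choose each pool as a function of the earlier outcomes.

*Separate decoding:* A decoder is separate if $\hat D=\{j:\varphi_j(X_{\cdot j},Y)=1\}$, where $X_{\cdot j}$ is the $j$th column and $\varphi_1,\dots,\varphi_p$ are arbitrary, possibly randomized, functions. A decoder without this restriction is *joint*.

Our benchmark is

$$
n^*\triangleq dL/\varepsilon^2 .
$$

If the channel is known, separate decoding succeeds with $Cn^*$ balanced tests for every member of $\mathcal C_{M,\varepsilon}$ (see Section V-D). This order is necessary for the binary symmetric channel with crossover probability $(1-\varepsilon)/2$, by the usual capacity bound [2].

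## IV. MAIN RESULTS

### A. Separate Decoding

We begin with the design and the class of decoders used in [4].

**Theorem 1.** *Consider the class $\mathcal C_{M,\varepsilon}$.*

1. *If $n\le cn_1$, then for every $q\in(0,1)$, every blind separate decoder under Bernoulli($q$) testing has $P_e\to1$.*
2. *If $n\ge Cn_1$, then under balanced testing there is a blind separate decoder with $P_e\to0$ and running time $p\cdot\mathrm{poly}(n)$.*

In the first part, $q$ may depend on $p$, $M$ and $\varepsilon$. The next result gives the limit of all schemes, and shows that a small change to the design lets separate decoding reach it.

**Theorem 2.** *Consider the class $\mathcal C_{M,\varepsilon}$.*

1. *If $n\le cn_d$, then every blind scheme, adaptive or not, has $P_e\to1$.*
2. *Suppose that $n\ge Cn_d$, that $\lfloor n/3\rfloor$ pools are empty, and that the others are balanced Bernoulli pools. Then there is a blind separate decoder with $P_e\to0$ and running time $p\cdot\mathrm{poly}(n)$.*

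The empty pools act as negative controls. For fixed $\varepsilon$ and $M\gg dL$ we have $n_d\ll M$, so the scheme works even though most output symbols are never observed.

### B. Comparison and Examples

Dividing (1) by the benchmark gives

$$
\frac{n_1}{n^*}=\max\left\{1,\sqrt{\frac ML},\left(\frac{\varepsilon^2M^2}{dL^2}\right)^{1/3}\right\},\qquad
\frac{n_d}{n^*}=\max\left\{1,\sqrt{\frac M{dL}},\left(\frac{\varepsilon M}{dL}\right)^{2/3}\right\}.
$$

Theorems 1 and 2 therefore imply the following.

**Corollary 1.** *Over $\mathcal C_{M,\varepsilon}$, blind separate decoding under Bernoulli testing can achieve $P_e\to0$ with $O(n^*)$ tests if and only if $M=O(\log p)$. Some blind scheme can do so if and only if $M=O(d\log p)$.*

*1) Small alphabets:* For $M=O(\log p)$, all the $n_k$ are of order $n^*$. Thus the order-optimality found in [4] extends to all of $\mathcal C_{M,\varepsilon}$.

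*2) Readers of unknown polarity:* Suppose that each test is assigned uniformly at random to one of $\lceil dL\rceil$ readers, whose index is recorded. Each reader is a binary symmetric channel with crossover probability $1/4$ or $3/4$, and we do not know which. For $M=2\lceil dL\rceil$, $\varepsilon=1/10$ and balanced testing, this is exactly the family used to prove Theorem 1. Blind separate decoding then needs $\Theta(d^{3/2}\log p)$ tests. In contrast, $O(d\log p)$ tests suffice if the polarities are known, if empty pools are allowed, or if decoding is joint (Theorem 3 below). The ratio $\sqrt d$ is the largest that $n_1/n_d$ can be.

### C. Joint Decoding

We now keep the Bernoulli design and ask what more computation can achieve.

**Theorem 3.** *Consider the class $\mathcal C_{M,\varepsilon}$, and let $k\in[d]$, possibly depending on $p$.*

1. *If $n\ge Cn_k$, then under balanced testing there is a blind decoder with $P_e\to0$ and running time $p^k\,\mathrm{poly}(n)$.*
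2. *Let $\theta<1/2$, $q\in(0,1)$ and $n\le cn_k$. There is a random channel, lying in $\mathcal C_{M,\varepsilon}$ with probability $1-o(1)$, with the following property. Let $\mathbb P$ be the law of $(X,Y)$ under Bernoulli($q$) testing, and let $\mathbb Q$ be the product of the laws of $X$ and $Y$. If $f$ is a polynomial of degree at most $k\log p$ in the entries of $X$, with coefficients that are arbitrary functions of $Y$, then*

$$
|\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f|\le Cp^{-(1-2\theta)/4}\sqrt{\operatorname{Var}_{\mathbb Q}f}.
$$

In particular, with a small constant fraction of the tests that separate decoding needs, polynomials of degree $O(\log p)$ cannot separate the true model from one in which the outcomes are independent of the pools. Such a bound is standard evidence of computational hardness [8], [19], but it is not a proof of it.

Our last result covers all polynomial-time decoders, under the following standard hypothesis [15]–[17].

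**Planted clique conjecture.** *Fix $\eta>0$ and let $\ell_N\le N^{1/2-\eta}$. Every randomized polynomial-time algorithm has advantage $o(1)$ in distinguishing $G(N,1/2)$ from $G(N,1/2)$ with a clique planted on $\ell_N$ uniformly random vertices.*

For each $d$-subset $K\subset[p]$, define a channel with outputs $\{0,1,\dots,p\}$ by

$$
(P_0(y),P_1(y))=\begin{cases}(2p^{-2},\,0),&y\in K,\\ (p^{-2},\,p^{-2}),&y\in[p]\setminus K,\end{cases} \tag{4}
$$

with the remaining mass on $y=0$. An outcome in $K$ certifies a negative pool, but a blind decoder does not know $K$.

**Theorem 4.** *Let $\theta<1/2$, and consider the class (4) under balanced testing.*

1. *If the channel is known, $\Omega(p^2L)$ tests are necessary, and $n\ge4p^2L$ tests suffice for a polynomial-time separate decoder.*
2. *If $n\ge12p^2L$, an exhaustive blind decoder has $P_e\to0$.*
3. *If $n\le dp^2/2$ and the planted clique conjecture holds, every polynomial-time blind decoder has $P_e\to1$.*
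4. *If $n\ge6dp^2L$, a polynomial-time blind separate decoder has $P_e\to0$.*

For this family, ignorance of the channel and limited computation each cost at most a constant factor. Under the conjecture, together they cost a factor between $\Omega(d/\log p)$ and $O(d)$. Controls again remove the gap, since by a Chernoff bound the outcome counts of $Cp^2L$ empty pools identify $K$.

## V. PROOFS OF MAIN RESULTS

For $\rho>0$, define

$$
\Psi(n,\rho)\triangleq\min\left\{n\varepsilon^2\rho,\ \frac{n^2\varepsilon^4\rho^2}{M},\ \frac{n^3\varepsilon^4\rho^2}{M^2}\right\}.
$$

Directly from the definitions, for $x\ge1$,

$$
\Psi(n_k,k/d)=kL,\qquad \Psi(xn,\rho)\ge x\Psi(n,\rho),\qquad x\Psi(n,\rho)\le\Psi(n,x\rho)\le x^2\Psi(n,\rho). \tag{5}
$$

### A. A Random Channel

Extra tests can be ignored. In the lower bounds we may therefore take $n=\lfloor cn_k\rfloor$ for the relevant $k$, with $c\le1$. Then $n\to\infty$, and (5) gives $\Psi(n,k/d)\le ckL$.

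Let $m=\lfloor M/2\rfloor$ and $\lambda=4n/m$. Let $\alpha=\lambda$ if $\lambda<1/2$, and $\alpha=0$ otherwise. Independently for each label $w\in[m]$, draw a pair $(\lambda_w,u_w)$ as follows. With probability $\alpha$, the label is a *decoy* and $(\lambda_w,u_w)=(1,0)$. Otherwise $\lambda_w=\lambda$, and $u_w$ is uniform on $\{\pm10\varepsilon\}$.

For a number $a\in[0,1]$ to be chosen later, define a channel with outputs $(w,b)\in[m]\times\{\pm1\}$ by

$$
P_z(w,b)=\frac{\lambda_w}{\sum_{v}\lambda_v}\cdot\frac{1+b\,u_w(z-a)}2. \tag{6}
$$

Write $Y_i=(W_i,B_i)$. The law of the label does not depend on $z$. Hence, given the channel, we can draw the i.i.d. labels $W_1,W_2,\dots$ in advance, even for an adaptive scheme.

Given the channel, also draw an independent $N\sim\mathrm{Poisson}(\sum_w\lambda_w)$, and let $\mathcal F=\sigma(N,W_1,\dots,W_N)$. Since $\sum_w\lambda_w\ge4n$, the event $\mathcal A=\{N\ge n\}$ has probability $1-o(1)$. Our random channel is (6) conditioned on $\mathcal A$. This conditioning changes neither the law of the tests given the channel nor conditional expectations given $\mathcal F$.

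For $T\subseteq[N]$, let $\mu_T=\mathbb E[\prod_{i\in T}u_{W_i}\mid\mathcal F]$, and define

$$
G(\rho)=\sum_{j=0}^nG_j\rho^j\triangleq\mathbb E\Big[\sum_{T\subseteq[n]}\rho^{|T|}\mu_T^2\ \Big|\ \mathcal A\Big].
$$

**Lemma 1.** *The random channel lies in $\mathcal C_{M,\varepsilon}$ with probability $1-o(1)$. There is an absolute constant $C_0$ such that, for large $n$,*

$$
G(\rho)\le2\exp\big(C_0\Psi(n,\rho)\big),\qquad 0<\rho\le1 .
$$

*Proof:* We work without conditioning on $\mathcal A$. The conditioning increases nonnegative expectations by a factor of at most $1/\mathbb P(\mathcal A)\le2$.

The distance $\mathrm{TV}(P_0,P_1)$ equals $5\varepsilon$ times the probability that $W_1$ is not a decoy. If $\alpha=0$, this is $5\varepsilon$. Otherwise $m>8n$, and the number of decoys is binomial with mean $4n$, so it is at most $5n$ with probability $1-o(1)$. The other labels then have total weight at least $3m\lambda/8=3n/2$. Their share of the weight is at least $3/13>1/5$, which proves the first claim.

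Let $N_w$ be the number of occurrences of $w$ among $W_1,\dots,W_N$. The likelihood of $(N,W_1,\dots,W_N)$ is $\frac1{N!}\prod_we^{-\lambda_w}\lambda_w^{N_w}$. Consequently, the pairs $(\lambda_w,u_w)$ remain independent given $\mathcal F$. Also, the $N_w$ are independent, and $N_w$ is Poisson($\lambda_w$) given $\lambda_w$.

Let $\pi(\ell)$ be the probability that $w$ is not a decoy, given $N_w=\ell$. Odd conditional moments of $u_w$ vanish, so

$$
\sum_{T\subseteq[N]}\rho^{|T|}\mu_T^2=\prod_{w=1}^m\Big(1+\pi(N_w)^2\sum_{j\ge2,\ j\text{ even}}\binom{N_w}j(100\varepsilon^2\rho)^j\Big). \tag{7}
$$

For $\ell\ge2$ we have $\pi(\ell)\le\bar\pi\triangleq\min\{1,e\lambda\}$. This is trivial if $\lambda\ge1/2$, and otherwise Bayes' rule gives $\pi(\ell)\le\lambda^\ell/(\lambda e^{-1})\le e\lambda$. Thus, for $j\ge2$,

$$
\mathbb E\Big[\pi(N_w)^2\binom{N_w}j\Big]\le\bar\pi\,\mathbb E\Big[\mathbb 1\{w\text{ is not a decoy}\}\binom{N_w}j\Big]\le\bar\pi\frac{\lambda^j}{j!}.
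$$

The expectation of (7) is therefore at most $(1+\bar\pi(\cosh x-1))^m$, where $x=100\varepsilon^2\lambda\rho\le\lambda$. We claim that

$$
\log\big(1+\bar\pi(\cosh x-1)\big)\le\min\{x,\ x^2,\ e\lambda x^2\}.
$$

The first two bounds hold for $\log\cosh x$. The third follows from the second if $\lambda>1$, and from $\cosh x-1\le x^2$ if $x\le\lambda\le1$. Multiplying by $m$, and using $\lambda=4n/m$ and $m\ge M/3$, gives at most $C_0\Psi(n,\rho)$. ∎

### B. Proof of the Converse Parts of Theorems 1 and 2

By Lemma 1, it suffices to show that the success probability, averaged over the random channel, tends to zero. We may fix the internal randomness of the scheme.

*Theorem 1:* Take $a=1-(1-q)^d=\mathbb EZ_i$, and let $J$ be a uniformly random element of $D$. Given $D$ and $J$,

$$
\mathbb E[Z_i-a\mid X_{iJ}]=(1-q)^{d-1}(X_{iJ}-q).
$$

Let $\mathbb P$ be the law of $(J,X_{\cdot J},\mathcal F,B)$. Let $\mathbb Q$ be the law obtained by replacing the $B_i$ with independent uniform signs. Averaging (6) over the other defective columns, and then over the channel, gives

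$$
\Lambda=\frac{d\mathbb P}{d\mathbb Q}=\mathbb E\Big[\prod_{i=1}^n(1+u_{W_i}\xi_i)\,\Big|\,\mathcal F\Big]=\sum_{T\subseteq[n]}\mu_T\prod_{i\in T}\xi_i, \tag{8}
$$

where $\xi_i=B_i(1-q)^{d-1}(X_{iJ}-q)$ is held fixed inside the expectation. Under $\mathbb Q$, the $\xi_i$ are i.i.d., centered and independent of $\mathcal F$. Their variance is $q(1-q)^{2d-1}\le1/d$. Hence $\mathbb E_{\mathbb Q}\Lambda^2\le G(1/d)\le2p^{C_0c}$.

Let $f_j(Y)$ be the conditional probability, given $Y$, that $\varphi_j$ accepts a fresh Bernoulli($q$) column. Given $D$ and $Y$, the non-defective columns are independent and have this law. If $\sum_jf_j(Y)>d+L$, they are therefore all rejected with probability at most $e^{-L}$. It follows that the event

$$
\mathcal E=\Big\{\varphi_J(X_{\cdot J},Y)=1,\ \sum_jf_j(Y)\le d+L\Big\}
$$

satisfies $\mathbb P(\mathcal E)\ge\mathbb P(\hat D=D)-1/p$.

Under $\mathbb Q$, the variables $J$, $X_{\cdot J}$ and $Y$ are independent and $J$ is uniform on $[p]$. Thus $\mathbb Q(\mathcal E)\le(d+L)/p\le2p^{\theta-1}$. By (3), $\mathbb P(\mathcal E)^2\le4p^{C_0c+\theta-1}$, which tends to zero for small $c$.

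*Theorem 2:* Take $a=1/2$. Let $\mathbb P$ be the law of $(D,\mathcal F,B)$, and again obtain $\mathbb Q$ by making the $B_i$ independent uniform signs. Formula (8) holds with $\xi_i=B_i(Z_i-1/2)$, where $Z_i$ is now a function of $D$ and $Y_1,\dots,Y_{i-1}$.

Under $\mathbb Q$, given $D$, $\mathcal F$ and $B_1,\dots,B_{i-1}$, the variable $\xi_i$ is uniform on $\{\pm1/2\}$. Hence $\mathbb E_{\mathbb Q}\Lambda^2=G(1/4)\le G(1)\le2e^{C_0cdL}$. Also, under $\mathbb Q$ the outcomes are independent of $D$, so

$$
\mathbb Q(\hat D=D)\le\binom pd^{-1}\le e^{-(1-\theta)dL}.
$$

For small $c$, (3) gives $\mathbb P(\hat D=D)\to0$. ∎

### C. Proof of Theorem 3, Part 2

Take $a=1-(1-q)^d$. Since $Z_i-a$ is centered, the signs $B_i$ are marginally uniform and independent of each other and of $\mathcal F$. We may therefore extend $\mathbb P$ and $\mathbb Q$ to $(X,\mathcal F,B)$, with these three independent under $\mathbb Q$. Then

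$$
\frac{d\mathbb P}{d\mathbb Q}=\sum_{T\subseteq[n]}\Lambda_T,\qquad \Lambda_T=\mu_T\Big(\prod_{i\in T}B_i\Big)\,\mathbb E_D\prod_{i\in T}(X_{iD}-a).
$$

Under $\mathbb Q$ the $\Lambda_T$ are orthogonal, and $\Lambda_\emptyset=1$. Put $t=kL$. If $|T|>t$, each monomial of $f$ avoids some row in $T$, so $f$ is orthogonal to $\Lambda_T$. Cauchy–Schwarz gives

$$
|\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f|^2\le\operatorname{Var}_{\mathbb Q}(f)\;\mathbb E_{D,D'}\sum_{1\le j\le t}G_j\,\rho(D,D')^j, \tag{9}
$$

where $D'$ is an independent copy of $D$, and $\rho(D,D')$ is the covariance of $X_{1D}$ and $X_{1D'}$ for fixed $D,D'$. If $|D\cap D'|=\ell$, then

$$
0\le\rho(D,D')=(1-q)^{2d-\ell}\big(1-(1-q)^\ell\big)\le\ell q(1-q)^d\le\ell/d.
$$

In particular, $\ell=0$ contributes nothing. With $\eta=1-2\theta$, an overlap of size $\ell$ has probability at most $\binom d\ell(d/p)^\ell\le p^{-\eta\ell}$.

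Let $k'=4k/\eta$. For real $0<x\le\min\{k',d\}$, (5) gives

$$
\Psi(n,x/d)\le\frac x{k'}\Big(\frac{k'}k\Big)^2\Psi(n,k/d)\le\frac{4c}\eta\,xL.
$$

Choose $c\le\eta^2/(16C_0)$. Lemma 1 then yields $G(x/d)\le2p^{\eta x/4}$ for these $x$. This bounds the sum in (9) when $\ell\le k'$. When $k'<\ell\le d$,

$$
\sum_{j\le t}G_j(\ell/d)^j\le(\ell/k')^t\,G(k'/d)\le e^{t\ell/k'}\cdot2p^{\eta k'/4}\le2p^{\eta\ell/2}.
$$

The expectation in (9) is thus at most $2\sum_{\ell\ge1}p^{-\eta\ell/2}=O(p^{-\eta/2})$. ∎

### D. Proof of the Achievability Parts of Theorems 1–3

We use at most three independent batches of tests, and in this subsection $n$ denotes the size of one batch. We assume $n\ge C_1n_k$ for the relevant $k$. The constant $C_1$ is chosen last, and the other constants do not depend on it.

Let $s=(P_0+P_1)/2$, discard symbols with $s_y=0$, and put

$$
r_y=\frac{P_1(y)-P_0(y)}{2s_y}\in[-1,1],\qquad\text{so that}\quad\sum_ys_y|r_y|\ge\varepsilon .
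$$

For a nonempty set $S$ of items and a balanced test, let $\gamma_S=\mathbb E[2Z_i-1\mid X_{iS}=1]$. If $|S\cap D|=\ell$, then $\gamma_S=(1-q_1)^{|S|-\ell}q_\ell/q_{|S|}$. Thus $\gamma_S\in[0,1]$, with $\gamma_S=1$ if $S\subseteq D$ and $\gamma_S=0$ if $S\cap D=\emptyset$. The outcome has law $s$, and

$$
\mathbb P(X_{iS}=1\mid Y_i=y)=q_{|S|}(1+\gamma_Sr_y). \tag{10}
$$

For a score $g$ mapping outputs to $[-1,1]$, define

$$
\Delta(g)=\sum_yg(y)\big(P_1(y)-P_0(y)\big),\qquad \Gamma(S,g)=\frac2{nq_{|S|}}\sum_{i=1}^n(X_{iS}-q_{|S|})\,g(Y_i).
$$

If $g$ is independent of the batch on which $\Gamma$ is computed, then (10) and (2) give

$$
\mathbb P\big(|\Gamma(S,g)-\gamma_S\Delta(g)|\ge\delta\big)\le2e^{-nq_{|S|}\delta^2/16},\qquad0<\delta\le2. \tag{11}
$$

Taking $g=\operatorname{sign}(P_1-P_0)$, $S=\{j\}$ and $\delta=\varepsilon$ proves the known-channel claim in Section III. For blind decoding we obtain a score from the following lemma, which is proved in Appendix A.

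**Lemma 2.** *Let $R_0,R_1$ be unknown distributions on $M$ symbols with $\mathrm{TV}(R_0,R_1)\ge\varepsilon/2$. From $h$ independent samples of each, a randomized polynomial-time rule computes a score $g$ such that, except with probability $Ce^{-c\Psi(h,1)}$,*

$$
\sum_yg(y)\big(R_1(y)-R_0(y)\big)\ge c\sqrt{\Psi(h,1)/h}.
$$

*Theorem 2, part 2:* Apply Lemma 2 to the empty pools and one balanced batch, so that $R_0=P_0$ and $R_1=s$. With probability $1-o(1)$ we obtain $\Delta(g)\ge\delta\triangleq c\sqrt{\Psi(n,1)/n}$. On the remaining batch, declare $j$ defective if $\Gamma(\{j\},g)\ge\delta/2$. By (11) and (5), some item is misclassified with probability at most

$$
2pe^{-c\Psi(n,1)/d}\le2p^{1-cC_1}\to0.
$$

This decoder is separate, because $g$ is computed from the outcomes alone.

*Theorem 1, part 2, and Theorem 3, part 1:* We may assume $k\le d/2$, since replacing a larger $k$ by $\lfloor d/2\rfloor$ changes $n_k$ by at most a factor of two. Then $q_k<1/3$, and by (5),

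$$
\psi\triangleq\Psi(n,q_k)\ge C_1kL/4. \tag{12}
$$

We distinguish two cases. In each, we give a separate decoder for $k=1$ and a joint decoder for general $k$.

**Case 1: $nq_k\ge M$.** Here $\Psi(nq_k,1)=\psi$, because the third term is redundant in both minima. Let $h=\lfloor nq_k/2\rfloor$. For each $k$-set $S$, compute $g_S$ by applying the rule of Lemma 2 to the first $h$ outcomes of batch 1 with $X_{iS}=1$ and the first $h$ with $X_{iS}=0$. Set $g_S=0$ if there are too few, which has probability at most $2e^{-nq_k/8}\le2e^{-\psi/8}$.

If $S\subseteq D$, the two conditional laws differ by $(P_1-P_0)/(2(1-q_k))$. Hence, for each fixed $S\subseteq D$, except with probability $Ce^{-c\psi}$,

$$
\Delta(g_S)\ge\delta\triangleq c\sqrt{\psi/(nq_k)}. \tag{13}
$$

For $k=1$, declare $j$ defective if $\Gamma(\{j\},g_{\{j\}})\ge\delta/2$ on batch 2. This decoder is separate. By (11)–(13), it fails with probability at most $Cpe^{-c\psi}\to0$.

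For general $k$, let $\hat S$ maximize $\Gamma(S,g_S)$ on batch 2. By (11), all these statistics are within $\delta/4$ of $\gamma_S\Delta(g_S)$, except with probability $2p^ke^{-c\psi}$. Comparing $\hat S$ with one set $S\subseteq D$ that satisfies (13) gives $\gamma_{\hat S}\Delta(g_{\hat S})\ge\delta/2$, and hence $\Delta(g_{\hat S})\ge\delta/2$.

On batch 3, declare $j$ defective if $\Gamma(\{j\},g_{\hat S})\ge\delta/4$. Since $q_k\le kq_1$, this step fails with probability at most $2pe^{-c\psi/k}$. By (12), all the error terms vanish for large $C_1$.

**Case 2: $nq_k<M$.** Let $\kappa=\lceil n/M\rceil$. Then

$$
\kappa-1<1/q_k,\qquad n\le\kappa M,\qquad\frac{q_k^2n^3\varepsilon^4}{\kappa M^2}\ge\frac\psi2, \tag{14}
$$

where the last inequality uses $\kappa\le2\max\{1,n/M\}$.

Within a batch, let $N_y$ be the number of tests with outcome $y$. If $N_y\ge2$, put $h_y=\min\{\lfloor N_y/2\rfloor,\kappa\}$. From these tests form $\lfloor N_y/(2h_y)\rfloor$ pairs $(I,I')$ of blocks, all disjoint and of size $h_y$, by a rule that depends only on $Y$. Let $y(I)$ be the common outcome in block $I$, and set

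$$
H=\sum_{(I,I')}|I|^2r_{y(I)}^2,\qquad\tau=\frac{n^2\varepsilon^2}{80M}.
$$

The next lemma is proved in Appendix B.

**Lemma 3.** *$\mathbb P(H<\tau)\le e^{-c\psi}$.*

For nonempty sets $S,S'$ of at most $k$ items, define

$$
V_I(S)=(1-q_{|S|})^{|I|}-\mathbb 1\{X_{iS}=0\text{ for all }i\in I\},\qquad
\Phi(S,S')=\frac{\sum_{(I,I')}V_I(S)V_{I'}(S')}{q_{|S|}\,q_{|S'|}}.
$$

Given $Y$, the rows of $X$ are independent. By (10) and the mean value theorem,

$$
\mathbb E[V_I(S)\mid Y]=\zeta^{|I|-1}\,|I|\,q_{|S|}\gamma_S\,r_{y(I)}
$$

for some $\zeta\in[1-2q_k,1]$. By (14), $1\ge\zeta^{|I|-1}\ge(1-2q_k)^{1/q_k}\ge1/27$. With $\omega=1/729$, we conclude that

$$
\omega\,\gamma_S\gamma_{S'}H\le\mathbb E[\Phi(S,S')\mid Y]\le\gamma_S\gamma_{S'}H. \tag{15}
$$

When the indicator in $V_I(S)$ equals one, $V_I(S)^2\le|I|q_{|S|}$. The indicator vanishes with conditional probability at most $2|I|q_{|S|}$. Thus $\mathbb E[V_I(S)^2\mid Y]\le3|I|q_{|S|}$.

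Since $\sum_{(I,I')}|I|^2\le\kappa n/2$, the numerator of $\Phi$ has conditional variance at most $5q_{|S|}q_{|S'|}\kappa n$. Let $x=\omega^2\tau/4$, which is at most $\kappa n$. Then (2) and (14) give

$$
\mathbb P\big(|\Phi(S,S')-\mathbb E[\Phi(S,S')\mid Y]|\ge x\ \big|\ Y\big)\le2\exp\Big(-c\psi\,\frac{q_{|S|}q_{|S'|}}{q_k^2}\Big). \tag{16}
$$

For $k=1$, declare $j$ defective if $\Phi(\{j\},\{j\})\ge x$. This decoder is separate. By Lemma 3, (15) and (16), it fails with probability at most $Cpe^{-c\psi}\to0$.

For general $k$, let $\hat S$ maximize $\Phi(S,S)$ over $k$-sets on batch 1. Except with probability $Cp^ke^{-c\psi}$, we have $H\ge\tau$ and all these statistics are within $x$ of their conditional means. Comparison with a subset of $D$ then gives

$$
\gamma_{\hat S}^2H\ge\omega H-2x\ge\omega H/2,
$$

so that $\gamma_{\hat S}\ge\omega/2$.

On batch 2, declare $j$ defective if $\Phi(\hat S,\{j\})\ge x$. When $H\ge\tau$ in this batch, (15) shows that the conditional mean is at least $2x$ for $j\in D$, and zero otherwise. By Lemma 3 and (16), this step fails with probability at most $Cpe^{-c\psi/k}$. Again, (12) makes all the error terms vanish.

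In both cases we compute $O(p^k)$ statistics, each in time polynomial in $n$. ∎

### E. Proof of Theorem 4

Write $\sigma=p^{-2}$. Each outcome $y\in[p]$ has probability $\sigma$. Given an outcome in $K$, the row of $X$ vanishes on $D$ and is i.i.d. Bernoulli($q_1$) elsewhere. Given an outcome in $[p]\setminus K$, the whole row is i.i.d. Bernoulli($q_1$). Finally,

$$
P_z(0)=1-1/p+(2z-1)d\sigma. \tag{17}
$$

*Part 1:* We have $\mathrm{TV}(P_0,P_1)=2d\sigma$, so the channel is a degraded binary erasure channel and has capacity at most $2d\sigma\log2$. Fano's inequality gives the lower bound.

For the upper bound, output the items that appear in no test with outcome in $K$. No defective is lost. Each test eliminates a given non-defective with probability $d\sigma q_1\ge\sigma/2$, so the error probability is at most $pe^{-n\sigma/2}\le1/p$.

*Part 2:* Call a pair $(K',D')$ of $d$-sets consistent if no test with outcome in $K'$ contains an item of $D'$. The true pair is consistent, and the decoder outputs $D'$ from any consistent pair.

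Suppose that $|K'\setminus K|=j$ and $|D'\setminus D|=\ell$. One test contradicts $(K',D')$ with probability

$$
\frac{j\sigma}2+(d-j)\sigma q_\ell\ge\frac\sigma2\Big(j+\frac{(d-j)\ell}d\Big)\ge\frac\sigma2\max\{j,\ell\}\ge\frac{\sigma(j+\ell)}4 .
$$

There are at most $p^{2(j+\ell)}$ such pairs, and each is consistent with probability at most $p^{-3(j+\ell)}$. Summing over $j+\ell\ge1$ gives $O(1/p)$.

*Part 3:* Let $A\in\{0,1\}^{p\times p}$ equal one on $K\times D$ and have independent uniform entries elsewhere, where $K$ and $D$ are independent uniform $d$-sets. We convert $A$ into a testing instance without knowing $K$ or $D$.

Draw $Y_1,\dots,Y_n$ independently, giving mass $\sigma$ to each $y\in[p]$ and the rest to $0$. Let $T_y=\{i:Y_i=y\}$, and abort if $|T_y|>d$ for some $y\in[p]$. Since $n\sigma\le d/2$, this has probability at most $pe^{-d/6}$. Otherwise

$$
\beta_y\triangleq(1-q_1)^{|T_y|}\ge1/2\qquad\text{for all }y\in[p].
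$$

Fill the rows in $T_0$ with i.i.d. Bernoulli($q_1$) entries. Independently for $y,j\in[p]$, fill the block $(X_{ij})_{i\in T_y}$ as follows.

- If $A_{yj}=1$, set the block to zero.
- If $A_{yj}=0$, set it to zero with probability $2\beta_y-1$. Otherwise, draw it from the i.i.d. Bernoulli($q_1$) law conditioned on being nonzero.

When $A_{yj}$ is a uniform bit, the block is zero with probability $\beta_y$, so it is exactly i.i.d. Bernoulli($q_1$). The blocks indexed by $K\times D$ are zero.

Up to the abort event, we have therefore produced $n$ independent tests whose law differs from the true one in just one respect: (17) is replaced by $1-1/p$. The $\chi^2$ divergence of one true test from one simulated test is $(d\sigma)^2/(1-1/p)\le2d^2p^{-4}$. The Kullback–Leibler divergence for $n$ tests is then at most $d^3p^{-2}\to0$. By Pinsker's inequality, the simulated and true instances are at total variation distance $o(1)$, uniformly in $K$ and $D$.

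Now take a graph on $2p$ vertices. Split the vertices uniformly at random into two ordered halves, and let $A$ be the adjacency matrix between the halves. Run the conversion and the decoder. Repeat with $p$ independent splits, and accept if some decoded set is a $d$-clique of the graph.

Under $G(2p,1/2)$ we accept with probability $o(1)$, since with high probability there is no $d$-clique. Suppose instead that a $2d$-clique is planted. A split divides it evenly with probability at least $1/(2d+1)$, because the even division is the most likely one. Hence some split is even with probability $1-o(1)$.

For the first even split, $A$ has the law described above, and $D$ is a clique of the graph. We therefore accept with probability at least the decoder's success probability, averaged over $K$, minus $o(1)$. The conjecture forces this average to tend to zero, so $P_e\to1$.

*Part 4:* Declare $j$ defective if some $y\in[p]$ is never the outcome of a test containing $j$. Every defective is declared, as any $y\in K$ shows. A false positive occurs with probability at most $p^2e^{-n\sigma q_1}\le1/p$. ∎

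## VI. CONCLUSION

Over the class $\mathcal C_{M,\varepsilon}$, blind separate decoding under Bernoulli testing remains order-optimal exactly up to $M=\Theta(\log p)$, and unrestricted blind schemes exactly up to $M=\Theta(d\log p)$. The difference can be recovered either by computation or by empty pools.

Several questions remain. Our rates are tight only up to constant factors, and our computational lower bounds require $\theta<1/2$. The planted clique reduction uses channels whose two laws are at vanishing distance. For constant $\varepsilon$ we have only the bounds for separate decoders and for low-degree detection, and a reduction for the readers example of Section IV-B would be of interest. It also remains to extend the upper bounds to channels that depend on the number of defectives in a pool.

## APPENDIX A
## PROOF OF LEMMA 2

Draw two independent Poisson($h/2$) numbers, and keep that many samples from $R_1$ and from $R_0$. If either number exceeds $h$, set $g=0$. This has probability at most $2e^{-h/6}\le2e^{-\Psi(h,1)/6}$, so we may analyze the rule as if the supply of samples were unlimited.

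The counts $A_y^z$ of symbol $y$ in sample $z$ are then independent Poisson variables with means $a_y^z=hR_z(y)/2$. Set $g(y)=\operatorname{sign}(A_y^1-A_y^0)$, and write

$$
\lambda_y=a_y^1+a_y^0,\qquad v_y=|a_y^1-a_y^0|,\qquad U_y=\operatorname{sign}(a_y^1-a_y^0)\,(A_y^1-A_y^0).
$$

We have $\sum_y\lambda_y=h$ and $v\triangleq\sum_yv_y\ge h\varepsilon/2$. The quantity to be bounded is $2\Sigma/h$, where $\Sigma=\sum_yv_y\operatorname{sign}(U_y)$. Symbols with $v_y=0$ can be ignored.

For every $j>0$, $\mathbb P(U_y=j)\ge\mathbb P(U_y=-j)$. Hence, for every real $t$,

$$
\mathbb E\operatorname{sign}(U_y)\ge\mathbb E\sin(tU_y)=e^{-\lambda_y(1-\cos t)}\sin(v_y\sin t).
$$

Choose $t\in(0,\pi/2)$ with $\sin t=1/(1+\sqrt{\lambda_y}+v_y)$. Then $\lambda_y(1-\cos t)\le\lambda_y\sin^2t\le1$ and $v_y\sin t\le1$. The right side is therefore at least $(v_y\sin t)/4$. Two applications of Cauchy–Schwarz give

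$$
\mathbb E\Sigma\ge\frac14\sum_y\frac{v_y^2}{1+\sqrt{\lambda_y}+v_y}\ge\frac{v^2}{4(M+\sqrt{Mh}+v)}\ge c\sqrt{h\,\Psi(h,1)}.
$$

For concentration, the Chernoff bound gives

$$
\mathbb P(U_y\le0)\le\exp\Big(-\big(\sqrt{a_y^1}-\sqrt{a_y^0}\big)^2\Big)\le e^{-v_y^2/(2\lambda_y)}.
$$

The variable $v_y(1-\operatorname{sign}U_y)$ lies in $[0,2v_y]$ and vanishes unless $U_y\le0$. It thus exceeds any $x\ge0$ with probability at most $e^{-x^2/(8\lambda_y)}$, and so has sub-Gaussian norm at most $C\sqrt{\lambda_y}$.

A sum of independent variables whose squared sub-Gaussian norms add up to at most $Ch$ deviates from its mean by $x$ with probability at most $2e^{-cx^2/h}$ [18, Section 2.6]. Therefore $\mathbb P(\Sigma\le\mathbb E\Sigma/2)\le2e^{-c\Psi(h,1)}$, which proves the lemma. ∎

## APPENDIX B
## PROOF OF LEMMA 3

For $N_y\ge2$,

$$
\Big\lfloor\frac{N_y}{2h_y}\Big\rfloor h_y^2\ge\frac{N_yh_y}4\ge\frac18N_y\min\{N_y-1,\kappa\}.
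$$

Thus $H\ge F/8$, where $F=\sum_yr_y^2N_y\min\{N_y-1,\kappa\}$.

Let $N_y'\sim\mathrm{Binomial}(n-1,s_y)$. Size-biasing, followed by $\min\{x,\kappa\}\ge\kappa(1-e^{-x/\kappa})$, gives

$$
\mathbb E\big[N_y\min\{N_y-1,\kappa\}\big]=ns_y\,\mathbb E\min\{N_y',\kappa\}\ge ns_y\kappa\big(1-e^{-ns_y/(4\kappa)}\big)\ge\frac{\kappa(ns_y)^2}{4\kappa+ns_y}.
$$

Here we also used $1-e^{-1/\kappa}\ge1/(2\kappa)$, $n-1\ge n/2$, and $1-e^{-x}\ge x/(1+x)$. By Cauchy–Schwarz and $n\le\kappa M$,

$$
\mathbb EF\ge\frac{\kappa n^2\varepsilon^2}{4\kappa M+n}\ge\frac{n^2\varepsilon^2}{5M}=16\tau .
$$

The function $j\mapsto j\min\{j-1,\kappa\}$ on the nonnegative integers has increments in $[0,2\kappa]$. Changing one outcome therefore changes $F$ by at most $2\kappa$. McDiarmid's inequality yields

$$
\mathbb P(H<\tau)\le\mathbb P(F<\mathbb EF/2)\le\exp\Big(-\frac{(\mathbb EF)^2}{8n\kappa^2}\Big)\le\exp\Big(-\frac{c\,n^3\varepsilon^4}{\kappa^2M^2}\Big).
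$$

By (14), $\kappa q_k^2\le q_k+q_k^2\le1$, and hence $n^3\varepsilon^4/(\kappa^2M^2)\ge\psi/2$. ∎
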